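# A short proof of asymptotic normality for continuous associated-kernel density estimators, with its exact range of validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the pointwise central limit theorems of Esstafa, Kokonendji and Ngô for associated-kernel estimators of a $C^1$ density with integrable derivative on an interval. Read literally, their two theorems have exceptions, which we exhibit. Under their kernel assumptions, with a finite limiting variance and a wider range of bandwidths, we determine exactly when each conclusion holds. In particular, the theorem for the non-normalized estimator holds at every interior point, and at every endpoint where the kernel stays in the support or the density vanishes. The theorem for the normalized estimator holds at the same points when the moment bounds on the kernel are uniform in the target point. It also holds at interior points for the lognormal and Weibull kernels, whose bounds need not be uniform.

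*MSC2020 subject classifications:* Primary 62G07, 62G20; secondary 60F05.

*Keywords and phrases:* Asymmetric kernel, bounded variation, central limit theorem, normalizing constant.

## 1. Introduction

A classical kernel estimator smooths the data with translates of one rescaled density. Its asymptotic normality goes back to Parzen [8]. When the support has an edge, it is useful to let the shape of the kernel depend on the target point, as the gamma kernels of Chen [4] do. The following notion, taken from [5], covers both situations.

**Definition 1.1.** Let $\mathbb T\subseteq\mathbb R$ be the support of the density $f$ to be estimated. A *continuous associated kernel* is a family of probability densities $K_{x,h}$, for $x\in\mathbb T$ and $h>0$, with supports $\mathbb S_{x,h}\ni x$, such that a random variable $Z_{x,h}$ with density $K_{x,h}$ satisfies $\mathbb E Z_{x,h}\to x$ and $\operatorname{Var}Z_{x,h}\to0$ as $h\to0$.

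Given i.i.d. observations $X_1,\dots,X_n$ with density $f$, the non-normalized and normalized estimators are

$$
\widetilde f_n(x)=\frac1n\sum_{i=1}^nK_{x,h_n}(X_i),\qquad
\widehat f_n(x)=\frac{\widetilde f_n(x)}{C_n},\qquad
C_n=\int_{\mathbb T}\widetilde f_n(z)\,dz,
$$

where $C_n>0$ is understood, as in [5].

The main results of Esstafa, Kokonendji and Ngô [5, Theorems 3.3 and 3.6] assert that, under their regularity assumptions (see Section 2) and for every $x\in\mathbb T$,

$$
\sqrt{nh_n^\alpha}\,\big(\widetilde f_n(x)-f(x)\big)\xrightarrow{\mathcal L}\mathcal N\big(0,f(x)\lambda_{x,\alpha}\big),\tag{1.1}
$$

$$
\sqrt{nh_n^\alpha}\,\big(\widehat f_n(x)-f(x)\big)\xrightarrow{\mathcal L}\mathcal N\big(0,f(x)\lambda_{x,\alpha}\big),\tag{1.2}
$$

where

$$
\lambda_{x,\alpha}=\lim_{n\to\infty}h_n^\alpha\int_{\mathbb T}K_{x,h_n}^2(y)\,dy .
$$

Their bandwidths satisfy $nh_n^\alpha\to\infty$ and $n^{1/2}h_n^\alpha\to0$; see [5, (3.5)] for the second condition.

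We know of no other proof at this level of generality. Breuil and Kaakaï [3] prove a central limit theorem for associated-kernel hazard rate estimators, with a bound on the height of the kernel among their hypotheses. Particular kernels have been treated through their explicit formulas; see, for example, [1, 7].

The proof in [5] cuts the bias integral at distance $h_n^{\alpha/2}$ from $x$ and estimates the inner, outer and endpoint pieces separately. It then expands a third moment for Lyapunov's condition, and controls $C_n$ by a double integral of covariances and Hoeffding's inequality. We need none of these steps. The single inequality $|f(y)-f(x)|\le L|y-x|$ gives both the bias and the variance. The summands are uniformly small, so no third moment is required. Finally, $C_n$ is an average of bounded variables, and its mean is estimated by one exchange of integrals. This argument also relaxes $nh_n^{2\alpha}\to0$ to $nh_n^{3\alpha}\to0$ and dispenses with one hypothesis of [5].

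The assertions of [5] cannot be proved word for word, for two reasons. Both can fail at an endpoint where the kernel puts mass outside $\mathbb T$, which is the familiar edge effect. Moreover, (1.2) can fail at every interior point if the moment bounds on the kernel hold only for each fixed target (Example 4.3). We therefore prove a necessary and sufficient condition for each of (1.1) and (1.2), so that no case in which they are true is lost. We then verify these conditions in the cases listed in the abstract.

Several ingredients are classical. The reduction to a triangular array is that of Parzen [8]. Checking Lindeberg's condition by a bound on the kernel is standard, as in [1, Section 8.3]; here that bound is deduced from the general assumptions. Bounding an integrated approximation error by total variation is an idea from approximation theory, used by Hoeffding [6] for Bernstein-type polynomials.

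Section 2 states the assumptions and checks them on examples. Section 3 contains the main results, Section 4 gives applications and counterexamples, and Section 5 contains the two remaining proofs.

## 2. Assumptions and settings

Throughout, $\mathbb T$ is an interval, bounded or not, as is implicit in [5]. Densities are extended by zero outside their supports, and $(z,y)\mapsto K_{z,h}(y)$ is measurable. Fix $\alpha>0$ and put

$$
b_n=h_n^\alpha,\qquad r_n=\sqrt{nb_n},\qquad p_n(x)=\mathbb P(Z_{x,h_n}\in\mathbb T),
$$

$$
A(x,h)=|\mathbb EZ_{x,h}-x|,\qquad B(x,h)=\operatorname{Var}Z_{x,h},\qquad M(x,h)=\sup_yK_{x,h}(y).
$$

In the following assumptions, $n$ is large and the constant $c$ does not depend on $n$, $x$ or $y$.

**(A₀)** $f\in C^1(\mathbb T)$ and $\int_{\mathbb T}|f'|<\infty$.

**(A₁)** For each fixed $x\in\mathbb T$,

$$
A(x,h_n)=O(b_n),\qquad B(x,h_n)=O(b_n^2),\tag{2.1}
$$

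$$
\max\{A(x,h_n)M(x,h_n),\ B(x,h_n)M^2(x,h_n)\}\le c.\tag{2.2}
$$

**(A₂)** $\sup_{y\in\mathbb T}\int_{\mathbb T}K_{z,h_n}(y)\,dz\le c$.

**(H)** $nb_n\to\infty$ and $nb_n^3\to0$.

Whenever $\lambda_{x,\alpha}$ appears, we assume that this limit exists and is finite, as (1.1) and (1.2) presuppose. The law $\mathcal N(0,0)$ is the point mass at $0$.

**Remark 2.1.** These assumptions follow from those of [5]. That paper also requires a bound on $\int_{\mathbb T}K_{z,h_n}^2(y)\,dz$, which we do not use. Note that (A₀) makes $f$ bounded, and that (H) gives $b_n\to0$, $r_n\to\infty$ and $r_nb_n\to0$.

We call $x\in\mathbb T$ *regular* if it is interior to $\mathbb T$, or $\mathbb S_{x,h_n}\subseteq\mathbb T$ for large $n$, or $f(x)=0$. The following uniform version of (2.1) is assumed only where stated.

**(U)** $\sup_{z\in\mathbb T}\mathbb E(Z_{z,h_n}-z)^2=O(b_n^2)$.

**Example 2.2.** The following kernels satisfy (A₁) and (A₂) with $\alpha=1$. They include the three worked examples of [5].

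1. *Location kernels, including the Gumbel kernel.* Let $Z_{z,h}=z+hW$, where $W$ has finite variance and a bounded density $k$ whose support contains $0$. Then $A=h|\mathbb EW|$, $B=h^2\operatorname{Var}W$, $M=h^{-1}\sup k$ and $\int_{\mathbb R}K_{z,h}(y)\,dz=1$. Hence (A₁), (A₂) and (U) hold. At interior points, $\lambda_{x,1}=\int k^2$.

2. *Lognormal and Weibull kernels.* Here $\mathbb T\subseteq(0,\infty)$ and $Z_{z,h}=zW_h$. In the first case $W_h=e^{h^2+hN}$ with $N$ standard normal, and in the second $W_h=E^h$ with $E$ standard exponential. The moment $\mathbb EW_h^t$ equals $e^{(t+t^2/2)h^2}$ or $\Gamma(1+th)$, respectively, so $\mathbb E(W_h-1)^2=O(h^2)$. For $h<1$ the density of $W_h$ is at most $1/h$, so $M(z,h)\le1/(zh)$, and (A₁) follows. The substitution $w=y/z$ gives

$$
\int_0^\infty K_{z,h}(y)\,dz=\mathbb E\,W_h^{-1}=1+O(h),\qquad y>0,\tag{2.3}
$$

and hence (A₂). At interior points, direct integration gives $\lambda_{x,1}=1/(2\sqrt\pi\,x)$ and $1/(4x)$, respectively. Condition (U) holds when $\mathbb T$ is bounded.

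## 3. Main results

We use Lindeberg's theorem [2, Theorem 27.2] in its bounded form. If, for each $n$, the variables $\xi_{n,1},\dots,\xi_{n,n}$ are independent and centered, with $|\xi_{n,i}|\le\varepsilon_n\to0$ and $\sum_i\operatorname{Var}\xi_{n,i}\to\sigma^2$, then $\sum_i\xi_{n,i}\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$. For $\sigma=0$ this is Chebyshev's inequality.

### 3.1. Non-normalized associated-kernel estimator

For a fixed $x\in\mathbb T$, write $p_n=p_n(x)$, $\sigma^2=f(x)\lambda_{x,\alpha}$ and

$$
G_n=r_n\big(\widetilde f_n(x)-p_nf(x)\big).
$$

**Proposition 3.1.** *Assume (A₀), (A₁) and (H), and let $x\in\mathbb T$.*

*(i) We have $\mathbb E\widetilde f_n(x)=p_nf(x)+O(b_n)$. If $x$ is regular, then $f(x)(1-p_n)=O(b_n)$.*

*(ii) If $\lambda_{x,\alpha}$ exists and is finite, then $\mathbb EG_n^2\to\sigma^2$. If in addition $p_n\to1$, then $G_n\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$.*

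*Proof.* Drop the arguments $(x,h_n)$ from $K,Z,A,B,M$, and set $d=\mathbb E|Z-x|>0$. Since $d\le A+\sqrt B$, Assumption (A₁) gives

$$
d=O(b_n),\qquad Md=O(1).\tag{3.1}
$$

As $f$ is bounded and differentiable at $x$, there is a constant $L$ such that $|f(y)-f(x)|\le L|y-x|$ for all $y\in\mathbb T$. Multiplying by $K^j(y)$ and integrating over $\mathbb T$, we get

$$
\Big|\mathbb EK^j(X_1)-f(x)\int_{\mathbb T}K^j\Big|\le LM^{j-1}d,\qquad j=1,2.\tag{3.2}
$$

The case $j=1$ is the first claim of (i). At an interior point, Markov's inequality gives $1-p_n=O(d)$. At the other regular points, $f(x)(1-p_n)=0$ for large $n$. This proves (i).

By (i), $\mathbb EG_n=O(r_nb_n)\to0$. The case $j=2$ gives

$$
\operatorname{Var}G_n=b_n\operatorname{Var}K(X_1)=f(x)\,b_n\int_{\mathbb T}K^2+O(b_n)\longrightarrow\sigma^2 .
$$

Thus $\mathbb EG_n^2\to\sigma^2$.

Now suppose $p_n\to1$. Since $\mathbb P(|Z-x|>4d)\le1/4$, the Cauchy–Schwarz inequality gives, for large $n$,

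$$
\frac12\le\int_{\mathbb T\cap[x-4d,\,x+4d]}K\le\Big(8d\int_{\mathbb T}K^2\Big)^{1/2}.
$$

Squaring and multiplying by $M$, we obtain $M\le32\,Md\int_{\mathbb T}K^2=O(1/b_n)$. The summands $\sqrt{b_n/n}\,\{K(X_i)-\mathbb EK(X_i)\}$ of $G_n-\mathbb EG_n$ are therefore bounded by $M\sqrt{b_n/n}=O(1/r_n)\to0$, and Lindeberg's theorem applies. ∎

The first central limit theorem follows by recentering, as detailed in Section 5.

**Theorem 3.2.** *Assume (A₀), (A₁) and (H), and let $x\in\mathbb T$ be such that $\lambda_{x,\alpha}$ exists and is finite. If $x$ is regular, then (1.1) holds. In general, (1.1) holds if and only if*

$$
r_nf(x)(1-p_n)\longrightarrow0.\tag{3.3}
$$

### 3.2. Normalized associated-kernel estimator

The next proposition, proved in Section 5, contains all we need about $C_n$.

**Proposition 3.3.** *Assume (A₀), and put $V=\int_{\mathbb T}|f'|+2\sup f$.*

*(i) Let $J\subseteq\mathbb R$ be an interval and $s>0$. If random variables $(Z_z)_{z\in J}$ have jointly measurable densities and $\mathbb E(Z_z-z)^2\le s^2$ for all $z\in J$, then*

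$$
\int_J|\mathbb Ef(Z_z)-f(z)|\,dz\le4Vs .
$$

*In particular, (U) implies $\mathbb EC_n=1+O(b_n)$.*

*(ii) Under (A₁), (A₂) and (H), we have $C_n\le c$ and $\operatorname{Var}C_n\le c^2/n$ for large $n$, and $\liminf_n\mathbb EC_n\ge1$.*

**Theorem 3.4.** *Assume (A₀), (A₁), (A₂) and (H), and let $x\in\mathbb T$ be such that $\lambda_{x,\alpha}$ exists and is finite. If $x$ is regular and (U) holds, then (1.2) holds. In general, (1.2) holds if and only if*

$$
r_nf(x)(\mathbb EC_n-p_n)\longrightarrow0.\tag{3.4}
$$

*Proof.* Denote the left side of (3.4) by $\delta_n$. Since $\operatorname{Var}(r_nC_n)\le c^2b_n\to0$,

$$
C_n\,r_n\big(\widehat f_n(x)-f(x)\big)=G_n-r_nf(x)(C_n-p_n)=G_n-\delta_n+o_{\mathbb P}(1).\tag{3.5}
$$

If $f(x)=0$, then $\delta_n=0$, $G_n\to0$ in $\mathbb L^2$, and $\mathbb P(C_n\ge1/2)\to1$ by Proposition 3.3(ii). So (1.2) and (3.4) both hold.

Let $f(x)>0$. As $(G_n)$ is tight and $C_n\le c$, either of (1.2) and (3.4) forces $(\delta_n)$ to be bounded, and hence $\mathbb EC_n-p_n\to0$. Because $p_n\le1\le\liminf\mathbb EC_n$, both sequences then tend to $1$. Thus $C_n\to1$ in probability, and $G_n\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$ by Proposition 3.1(ii). By (3.5) and Slutsky's theorem, the left side of (1.2) tends in law to $\mathcal N(-\delta,\sigma^2)$ along any subsequence on which $\delta_n\to\delta$. This proves the equivalence.

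If $x$ is regular and (U) holds, Propositions 3.1(i) and 3.3(i) give $\delta_n=O(r_nb_n)\to0$. ∎

## 4. Applications and counterexamples

### 4.1. The usual kernels

**Corollary 4.1.** *Assume (A₀), $nh_n\to\infty$ and $nh_n^3\to0$. For each kernel of Example 2.2, both (1.1) and (1.2) hold with $\alpha=1$ at every interior point of $\mathbb T$.*

*Proof.* Theorems 3.2 and 3.4 apply directly, except for (1.2) with the lognormal or Weibull kernel on an unbounded $\mathbb T$. In that case let $a=\inf\mathbb T\ge0$. By (2.3) and Tonelli's theorem,

$$
\mathbb EC_n=1+O(h_n)-\int_0^a\mathbb Ef(Z_{z,h_n})\,dz .
$$

Since $f=0$ on $(0,a)$, Proposition 3.3(i) with $J=(0,a)$ shows that the integral is $O(h_n)$. Together with Proposition 3.1(i), this gives (3.4). ∎

### 4.2. Two counterexamples

In both examples, $\mathbb T=[0,1]$, $f(y)=2y$, $\alpha=1$ and $h_n=n^{-2/3}$. This density and this bandwidth satisfy the hypotheses of [5].

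**Example 4.2 (an endpoint).** The Gaussian kernel satisfies all the kernel assumptions of [5]. At $x=1$ we have $f(x)=2$ and $p_n\to1/2$, while $\mathbb EC_n\to1$. So (3.3) and (3.4) fail, and with them (1.1) and (1.2). This obstruction is well known; see the discussion after Proposition 3.2 in [3].

**Example 4.3 (interior points).** For $h\le1$, let $K_{z,h}$ be the uniform density on

$$
[0,1]\quad\text{if }0<z<h^{1/4},\qquad\qquad[z-h,z+h]\cap[0,1]\quad\text{otherwise.}
$$

Each fixed $z$ falls under the second case for small $h$, so (2.1) holds. A uniform density on an interval containing $z$ has $AM\le1/2$ and $BM^2=1/12$, so (2.2) holds. Also $K_{z,h}(y)\le1+h^{-1}\mathbf 1_{\{|y-z|\le h\}}$ and $K_{z,h}\le1/h$, which give

$$
\int_0^1K_{z,h}(y)\,dz\le3,\qquad\int_0^1K^2_{z,h}(y)\,dz\le\frac3h .
$$

Thus every hypothesis of [5, Theorem 3.6] is met, with the function $q$ of that theorem equal to $3$.

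For $0<x<1$ we have $p_n=1$ and $\lambda_{x,1}=1/2$. On the other hand,

$$
\mathbb EC_n-1=2\int_0^1(\mathbb EZ_{z,h_n}-z)\,dz=\int_0^{h_n^{1/4}}(1-2z)\,dz+O(h_n)\sim n^{-1/6}=\frac1{r_n}.
$$

So $\delta_n\to2x$ in (3.5), and

$$
\sqrt{nh_n}\,\big(\widehat f_n(x)-f(x)\big)\xrightarrow{\mathcal L}\mathcal N(-2x,\,x),
$$

whereas (1.2) asserts the limit $\mathcal N(0,x)$.

The discrepancy comes from [5, (3.3)], where a tail bound $c_xh_n^\alpha$ is replaced by $h_n^\alpha$. The resulting estimate is integrated over $x$ in [5, (3.5)]. Condition (U) makes that constant independent of $x$.

## 5. Proofs of Theorem 3.2 and of Proposition 3.3

*Proof of Theorem 3.2.* The left side of (1.1) equals $G_n-\eta_n$, where $\eta_n=r_nf(x)(1-p_n)$. If $f(x)=0$, then $\eta_n=0$ and $G_n\to0$ in $\mathbb L^2$, so (1.1) and (3.3) both hold.

Let $f(x)>0$. Since $(G_n)$ is tight, either statement forces $(\eta_n)$ to be bounded, and hence $p_n\to1$. Then $G_n\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2)$ by Proposition 3.1(ii), and $G_n-\eta_n$ has the same limit if and only if $\eta_n\to0$. At a regular point, $\eta_n=O(r_nb_n)\to0$ by Proposition 3.1(i). ∎

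*Proof of Proposition 3.3.* (i) Let $\mu$ be the measure $|f'(t)|\,dt$ on $\mathbb T$, plus an atom of mass $\sup f$ at each finite endpoint. Then $\mu(\mathbb R)\le V$. For all real $y$ and $z$, the difference $|f(y)-f(z)|$ is at most the $\mu$-measure of the closed segment joining them, and each point $t$ of that segment satisfies $|t-z|\le|y-z|$. By Tonelli's theorem and Chebyshev's inequality,

$$
\begin{aligned}
\int_J\mathbb E|f(Z_z)-f(z)|\,dz
&\le\int_{\mathbb R}\int_J\mathbb P\big(|Z_z-z|\ge|t-z|\big)\,dz\,\mu(dt)\\
&\le V\int_{\mathbb R}\min\Big(1,\frac{s^2}{u^2}\Big)\,du=4Vs .
\end{aligned}
$$

For the last claim, take $J=\mathbb T$ and note that $\mathbb EC_n-1=\int_{\mathbb T}\{\mathbb Ef(Z_{z,h_n})-f(z)\}\,dz$.

(ii) The variable $C_n$ is the average of the $n$ i.i.d. variables $\int_{\mathbb T}K_{z,h_n}(X_i)\,dz$, which lie in $[0,c]$ by (A₂). This gives the first two claims. By Proposition 3.1(i), $\mathbb E\widetilde f_n(z)\to f(z)$ at every interior point $z$, so Fatou's lemma gives $\liminf\mathbb EC_n\ge\int_{\mathbb T}f=1$. ∎
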